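\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{example}{Example}
\newtheorem{algorithm}{Algorithm}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Settle}{\mathsf{Settle}}
\DeclareMathOperator{\poly}{poly}

\title{Smoothed Complexity of Higher-Order Riemannian Optimization:\\
Local Minimizers at Polynomial Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
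Worst-case bounds for nonconvex $p$-th order methods are polynomial in $1/\epsilon$ and guarantee only approximate stationarity. We show that a small random tilt of the objective removes both limitations. Suppose that the objective has a bounded initial gap and Lipschitz $p$-th pullback derivatives, $p\ge2$. Perturb it by a Gaussian linear functional of size $\sigma$ in the coordinates of a well-conditioned immersion of the manifold into $\R^d$. From a starting point independent of the noise, and without seeing the noise, a randomized method gets within $\epsilon$ of a nondegenerate local minimizer of the perturbed objective. It succeeds with probability $1-\delta$ and makes
\[
\poly(d,1/\delta)\cdot\sigma^{-\frac{2(p+1)}{p-1}}+O(\log\log(1/\epsilon))
\]
oracle calls. The exponent of $\sigma$ is optimal for every $p\ge2$, already on $\R^d$ with $d$ polylogarithmic in $1/\sigma$. For $p=1$, no polynomial bound exists. For $p=2$, the subproblems of the method take polynomial time in the real-number model. With high probability and for fixed degree, this gives polynomial-time algorithms for local minimizers of perturbed polynomials on Stiefel manifolds, real eigenvectors of perturbed symmetric tensors, and perturbed adaptive regularization subproblems.
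\end{abstract}

\section{Introduction}

We consider the problem of computing a local minimizer of
\[
\min_{x\in\cM}F(x),
\]
where $F$ is smooth and nonconvex and $\cM$ is a Riemannian manifold. Gutman and Lobo \cite{GL}, extending \cite{Birgin,CGT,ABBC}, showed that their $p$-th order method $p$-RAR finds an $\epsilon$-stationary point with $O(\epsilon^{-(p+1)/p})$ oracle calls. This matches the Euclidean lower bound \cite{CDHS}. They single out the regularized subproblem as an obstacle to implementation, and they ask for polynomial-time higher-order Riemannian methods. We study a demanding form of that question:
\begin{quote}
\emph{Can an actual local minimizer be computed, to high accuracy, at a cost that is polynomial in the dimension and in the number of digits requested?}
\end{quote}

In the worst case the evidence is negative. The oracle lower bounds are polynomial in $1/\epsilon$. Finding a stationary point to exponential accuracy is PLS-complete \cite{HZ}, and even recognizing a local minimizer of a quartic is NP-hard \cite{MK}; see also \cite{AH}. The best running time known to us that is polynomial in the dimension is Hinder's $\epsilon^{-4/3}$ \cite{Hinder}. The methods of \cite{ACZ,CZCZ} solve tractable subproblems and converge very fast near a nondegenerate minimizer, but for general nonconvex objectives there is no bound on the time needed to get there.

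This paper answers the question affirmatively in the sense of smoothed analysis \cite{ST}. An adversary chooses $f$, a starting point, and an immersion $\Phi:\cM\to\R^d$. Nature then draws a small random vector $g$, and the algorithm receives
\[
F=f_g:=f+\ip{g}{\Phi}.
\]
The algorithm is not told $g$, and it must locate a local minimizer of this particular $F$. A minimizer for some nearby tilt is not an acceptable answer. As in \cite{BV}, our bounds hold with probability $1-\delta$ and are polynomial in $1/\delta$.

Genericity alone does not give such a result. Sard's theorem makes $f_g$ a Morse function for almost every $g$; see \cite{DIL} for nonsmooth analogues. When all critical points are uniformly nondegenerate, doubly logarithmic bounds are known \cite{GR}. However, quantitative forms of Sard's theorem \cite{Yomdin} lose factors exponential in the dimension, and the following example shows that the loss is real.

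\begin{example}
Let $s,V:\R\to\R$ be smooth, with $s(y)=\operatorname{sign}y$ and $V(y)=(|y|-2)^2/2$ for $|y|\ge1$. Put
\[
f(x,y)=\tfrac14x^4-x\sum_{i=1}^m2^{-i}s(y_i)+\sum_{i=1}^mV(y_i),
\]
and let $\Phi$ be the identity. Given any $g=(g_0,\dots,g_m)\in(-1,1)^{m+1}$, choose signs $e_i$ with $|\sum_i2^{-i}e_i-g_0|\le2^{-m}$. Then $y_i=2e_i-g_i$ and $x^3=\sum_i2^{-i}e_i-g_0$ define a local minimizer of $f_g$. Its Hessian has the eigenvalue $3x^2\le3\cdot2^{-2m/3}$.
\end{example}

Thus exponentially ill-conditioned minimizers can survive every tilt. One must show that the algorithm avoids them, although its trajectory depends on the noise. To our knowledge, no earlier result for general smooth objectives achieves this at polynomial cost.

Our method tracks an approximate local minimizer while the tilt performs a random walk that ends at the given $g$. The steps of the walk have mean zero, so on average they do not raise the objective relative to its value at the starting point. Each move of the iterate lowers it by a fixed amount. The iterate therefore moves rarely. At a randomly chosen time it has probably ignored the last step of the walk, and that step then acts as fresh noise on a small ball around the iterate.

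Several ingredients have precedents. Random-walk perturbations were used in online learning to make a leader change rarely \cite{DLN}. Random homotopies find complex roots of polynomial systems in average and smoothed polynomial time \cite{BP,BC}, but real solution paths break at folds. Our use of the fresh noise is a continuous form of the isolation lemma \cite{MVV,BV}. Smoothed analyses of local methods exist for specific problems, including local max-cut \cite{ER,ABPW} and low-rank semidefinite programming \cite{PJB}. They rule out all bad points or trajectories at once, which the example shows to be impossible here.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ccc}
\toprule
Order & Worst case, $\epsilon$-stationary point & Smoothed, local minimizer (this paper)\\
\midrule
$p=1$ & $\epsilon^{-2}$ & at least $\exp(d^{1/5})$\\
$p=2$ & $\epsilon^{-3/2}$ & $\sigma^{-6}+\log\log(1/\epsilon)$\\
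$p\ge3$ & $\epsilon^{-(p+1)/p}$ & $\sigma^{-2(p+1)/(p-1)}+\log\log(1/\epsilon)$\\
\bottomrule
\end{tabular}
\caption{Oracle calls with unit gap and unit Lipschitz constant for the $p$-th derivative. The smoothed upper bounds omit factors polynomial in $d$ and $1/\delta$.}
\end{table}

\subsection{Contributions \& Outline}

After the notation of Section~\ref{sec:notation}, the paper has two parts on complexity and one on implementation.
\begin{itemize}
\item \underline{The algorithm} (Section~\ref{sec:upper}): Theorem~\ref{thm:upper} gives the smoothed oracle bound for every $p\ge2$ and any retraction, under the regularity conditions (A1)--(A3). For $p\ge3$ it counts oracle calls only, because the method minimizes Taylor models globally over balls.
\item \underline{Lower bounds} (Section~\ref{sec:lower}): Theorem~\ref{thm:lower} shows that on $\R^d$ no randomized method improves the exponent of $\sigma$, even with derivatives of all orders. It also shows that a Lipschitz gradient alone permits no polynomial bound.
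\item \underline{Polynomial time} (Section~\ref{sec:impl}): For $p=2$ the method needs only trust-region subproblems and Newton steps, and it can certify its own success. We apply it to fixed-degree polynomials on Stiefel manifolds, to tensor eigenvectors, and to regularized Taylor models of any fixed order.
\end{itemize}
Section~\ref{sec:conclusion} lists open problems.

\section{Notation}\label{sec:notation}

Let $\cM$ have dimension $n$, and let $R$ be a smooth retraction, with restriction $R_x$ to $\cT_x\cM$. For a map $F$ on $\cM$, its pullback is $\hat F_x=F\circ R_x$. We write $T_p\hat F_x(u,v)$ for the $p$-th order Taylor polynomial of $\hat F_x$ centered at $u$ and evaluated at $v$. The closed ball of radius $r$ in $\cT_x\cM$ is $\mathcal B_x(r)$.

The smooth map $\Phi:\cM\to\R^d$ and the retraction are known to the algorithm. One oracle call returns the derivatives of $F=f_g$ up to order $p$ at one point of $\cM$. By the chain rule, this determines at that point the Taylor models of the pullbacks of $F+\ip{\xi}{\Phi}$, for every known $\xi$. The function $f$ and the starting point $x_0$ are fixed before $g$ is drawn.

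\begin{definition}[$\sigma$-Spread Noise]
A probability measure $\mu$ on $\R^d$ is $\sigma$-spread if, for every $s\in\R^d$, its total variation distance from its translate by $s$ is at most $\|s\|/\sigma$.
\end{definition}

Examples are the Gaussian $N(0,\sigma^2I_d)$ and the uniform distribution on a cube of side $\sigma\sqrt d$.

\section{Smoothed Complexity, Part I: The Algorithm}\label{sec:upper}

In this section we state the method and prove the upper bound. We work under the following conditions, with known constants $L,\Delta,\Gamma,\sigma>0$, $B\ge1$ and $r_0\in(0,\infty]$.
\begin{enumerate}
\item[(A1)] \emph{(Immersion)} For all $x\in\cM$ and $v,v'\in\mathcal B_x(r_0)$,
\[
B^{-1}\|v-v'\|\le\|\hat\Phi_x(v)-\hat\Phi_x(v')\|\le B\|v-v'\|.
\]
\item[(A2)] \emph{(Gap)} If $\|g\|\le\Gamma+2\sigma$, then $f_g(x_0)-\inf f_g\le\Delta$.
\item[(A3)] \emph{(Smoothness)} If $\|g\|\le\Gamma+2\sigma$ and $f_g(x)\le f_g(x_0)+\Delta$, then the $p$-th derivative of $f_g\circ R_x$ is $L$-Lipschitz on $\mathcal B_x(r_0)$.
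\end{enumerate}
They hold with finite constants for every smooth $f$ on a compact submanifold of $\R^d$, with $\Phi$ the inclusion. Nothing is assumed about the critical points of $f$.

Fix $p\ge2$ and $\delta\in(0,1/6)$, and set
\begin{gather*}
r=\min\left\{r_0,\ \Big(\frac{\Delta}{L}\Big)^{\frac1{p+1}},\
\Big(\frac{\delta^5\sigma^2}{2\cdot10^4B^6d^5\Delta L}\Big)^{\frac1{p-1}}\right\},\\
\lambda=Lr^{p-1},\qquad \theta=\lambda r^2,\qquad
N=\Big\lceil\frac{\Delta}{\delta\theta}\Big\rceil,\qquad
\rho=\frac{96B^3d^2\lambda r}{\delta}.
\end{gather*}
Any smaller $r>0$ also works, at the price of a larger $N$. Since $\theta\le\Delta$, we have $N\le2\Delta/(\delta\theta)$. Hence
\begin{equation}\label{eq:variance}
Nd\rho^2\le\frac{2\cdot96^2B^6d^5\Delta\lambda}{\delta^3}\le\delta^2\sigma^2.
\end{equation}
This is where $p\ge2$ matters: decreasing $r$ decreases $\lambda$.

\begin{algorithm}[$\Settle(G,x)$]
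Repeat the following.
\begin{enumerate}
\item If $G(x)\ge G(x_0)+\theta$, move to $x\leftarrow x_0$.
\item Find $v\in\mathcal B_x(r)$ that minimizes $T_p\hat G_x(0,\cdot)$ on this ball up to an error $\theta/6$. Use a fixed measurable rule that depends only on $x$ and the model.
\item If $T_p\hat G_x(0,v)\le G(x)-2\theta$, move to $x\leftarrow R_x(v)$. Otherwise return $x$.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[$p$-th Order Random-Walk Homotopy, $p$-RWH]\label{alg:main}
\leavevmode
\begin{enumerate}
\item \emph{Sampling.} Draw $I$ uniformly from $\{1,\dots,N\}$. Independently, draw $\xi_1,\dots,\xi_N$ independently and uniformly from $[-\rho,\rho]^d$. Write $\Xi_i=\xi_1+\dots+\xi_i$.
\item \emph{Homotopy.} For $i=1,\dots,I$, put
\[
F_i=F+\ip{\Xi_i-\Xi_I}{\Phi},\qquad x_i=\Settle(F_i,x_{i-1}).
\]
Abort if the total number of moves would exceed $N$.
\item \emph{Refinement.} Put $x=x_I$, $v_0=0$ and $s_k=r\,4^{-((p+1)/2)^k}$. While $s_k>\epsilon$, let $v_{k+1}$ minimize $T_p\hat F_x(v_k,\cdot)$ on $\{\|v-v_k\|\le s_k\}$ up to an error $Ls_k^{p+1}/2$. Return $x$ and the last $v_k$.
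\end{enumerate}
\end{algorithm}

Note that $F_I=F$. During the homotopy, a new oracle call is needed only after a move.

The analysis has three steps. First, we show that moves are rare. Second, we show that a single step of the walk creates quadratic growth on a fixed ball. Third, we convert quadratic growth into fast convergence.

\subsection{Moves Are Rare}

\begin{lemma}[Settling]\label{lem:settle}
Let $G=f_g$ with $\|g\|\le\Gamma+2\sigma$. Every move of $\Settle(G,\cdot)$ decreases $G$ by at least $\theta$, and there are at most $2+\Delta/\theta$ moves. The returned point $x$ satisfies
\begin{equation}\label{eq:rest}
G(x)<G(x_0)+\theta,\qquad G(x)\le\min_{\mathcal B_x(r)}\hat G_x+3\theta.
\end{equation}
\end{lemma}

\begin{proof}
A move in step 1 decreases $G$ by at least $\theta$. After step 1 we have $G(x)<G(x_0)+\theta$, so (A3) applies. The Taylor error on $\mathcal B_x(r)$ is then at most $Lr^{p+1}/(p+1)!\le\theta/6$. A move in step 3 therefore decreases $G$ by at least $2\theta-\theta/6$, and (A2) bounds the number of moves. On return, $\min_{\mathcal B_x(r)}\hat G_x\ge G(x)-2\theta-\theta/6-\theta/6$.
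\end{proof}

In $p$-RWH the walk ends at a prescribed tilt. We first study a walk that \emph{starts} at a prescribed tilt, and compare the two in the proof of Theorem~\ref{thm:upper}.

\begin{lemma}[Rare Moves]\label{lem:rare}
Fix $g_0$ with $\|g_0\|\le\Gamma$, and put $g_i=g_0+\Xi_i$. Let $\tau$ be the first $i$ with $\|\Xi_i\|>\sigma$, or $N$ if there is none. For $1\le i\le\tau$, let $x_i=\Settle(f_{g_i},x_{i-1})$ and let $m_i$ be the number of moves in this call. Put $m_i=0$ for $i>\tau$. Then
\[
\Pr(\tau<N)\le\delta,\qquad \E\sum_{i=1}^Nm_i\le\frac{\Delta}{\theta}\le\delta N.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:variance}, $\E\|\Xi_N\|^2\le\delta^2\sigma^2$. Doob's maximal inequality gives the first claim. Also $\|\xi_i\|\le\rho\sqrt d\le\sigma$, so $\|g_i\|\le\Gamma+2\sigma$ for $i\le\tau$ and Lemma~\ref{lem:settle} applies.

Put $Y_i=f_{g_i}(x_i)-f_{g_i}(x_0)$. Then $Y_0=0$, and $Y_\tau\ge-\Delta$ by (A2). For $i\le\tau$,
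\begin{align*}
Y_i&\le f_{g_i}(x_{i-1})-\theta m_i-f_{g_i}(x_0)\\
&=Y_{i-1}+\ip{\xi_i}{\Phi(x_{i-1})-\Phi(x_0)}-\theta m_i.
\end{align*}
Summing gives
\[
\theta\sum_{i=1}^Nm_i\le\Delta+\sum_{i=1}^N\mathbf 1_{\{i\le\tau\}}\ip{\xi_i}{\Phi(x_{i-1})-\Phi(x_0)}.
\]
The event $\{i\le\tau\}$ and the point $x_{i-1}$ are determined by $\xi_1,\dots,\xi_{i-1}$. Moreover, $\|\Phi(x_{i-1})-\Phi(x_0)\|\le BrN(2+\Delta/\theta)$ by (A1) and Lemma~\ref{lem:settle}. Each term of the last sum is thus integrable and has mean zero.
\end{proof}

\subsection{One Step of the Walk Isolates a Minimizer}

The next lemma is an isolation lemma with quadratic growth. Its proof is the sliding-parabola argument behind Jensen's lemma \cite[Lemma A.3]{CIL}. Applying that argument one coordinate at a time keeps the dependence on $d$ polynomial.

\begin{lemma}[Quadratic Isolation]\label{lem:isolation}
Let $\mathcal K$ be a compact metric space, and let $G:\mathcal K\to\R$ and $\Psi:\mathcal K\to\R^d$ be continuous. Suppose that $\Psi(\mathcal K)$ has diameter at most $D$. Let $\xi$ be uniform on $[-\rho,\rho]^d$, and put $G_\xi=G+\ip{\xi}{\Psi}$. With probability at least $1-\delta$, every minimizer $v^*$ of $G_\xi$ satisfies
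\[
G_\xi(v)\ge G_\xi(v^*)+\frac{\delta\rho}{d^2D}\|\Psi(v)-\Psi(v^*)\|^2\qquad\text{for all }v\in\mathcal K.
\]
\end{lemma}

\begin{proof}
Put $\kappa=\delta\rho/(dD)$. Call $\xi$ \emph{$j$-good} if some $\bar v\in\mathcal K$ satisfies
\begin{equation}\label{eq:jgood}
G_\xi(v)\ge G_\xi(\bar v)+\kappa\big(\Psi_j(v)-\Psi_j(\bar v)\big)^2\qquad\text{for all }v\in\mathcal K.
\end{equation}
By compactness, the $j$-good vectors form a closed set. If \eqref{eq:jgood} holds, then all minimizers share the value $\Psi_j(\bar v)$, so \eqref{eq:jgood} holds with any minimizer in place of $\bar v$.

Fix $j$ and all coordinates of $\xi$ other than $t=\xi_j$. Adding a constant to $\Psi_j$ does not affect \eqref{eq:jgood}. We may therefore write $G_\xi=H+tu$, where $u=\Psi_j$ satisfies $|u|\le D/2$. For $s\in\R$, choose a minimizer $v_s$ of $H-\kappa u^2+su$. Put $u_s=u(v_s)$ and $t(s)=s-2\kappa u_s$. For every $v$,
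\begin{align*}
\big(H(v)+t(s)u(v)\big)-\big(H(v_s)+t(s)u_s\big)
&\ge\kappa\big(u(v)^2-u_s^2\big)-2\kappa u_s\big(u(v)-u_s\big)\\
&=\kappa\big(u(v)-u_s\big)^2.
\end{align*}
Thus $\xi_j=t(s)$ gives a $j$-good vector.

Adding the optimality inequalities for $v_s$ and $v_{s'}$ shows that $u_s$ is nonincreasing in $s$. Hence $t(s')-t(s)\ge s'-s$ for $s'>s$, so the inverse of $t(\cdot)$ is $1$-Lipschitz. Also $|t(s)-s|\le\kappa D$. The image of $[-\rho+\kappa D,\rho-\kappa D]$ therefore lies in $[-\rho,\rho]$ and has outer measure at least $2\rho-2\kappa D$. It follows that $\xi$ fails to be $j$-good with probability at most $\kappa D/\rho=\delta/d$. Take a union bound, and average \eqref{eq:jgood} over $j$ with $\bar v=v^*$.
\end{proof}

\subsection{Convergence Guarantee}

\begin{lemma}[Growth-to-Convergence]\label{lem:refine}
Let $F=f_g$ with $\|g\|\le\Gamma+2\sigma$, and let $x$ satisfy \eqref{eq:rest} for $G=F$. Suppose that some $v^*\in\mathcal B_x(r)$ satisfies
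\begin{equation}\label{eq:growth}
\hat F_x(v)\ge\hat F_x(v^*)+48\lambda\|v-v^*\|^2\qquad\text{for all }v\in\mathcal B_x(r).
\end{equation}
Then $\|v^*\|\le r/4$ and $D^2\hat F_x(v^*)\succeq96\lambda\,\mathrm{Id}$, and $R_x(v^*)$ is a nondegenerate local minimizer of $F$. Moreover, the refinement iterates satisfy $\|v_k-v^*\|\le s_k$.
\end{lemma}

\begin{proof}
Taking $v=0$ in \eqref{eq:growth} gives $48\lambda\|v^*\|^2\le3\theta$, so $\|v^*\|\le r/4=s_0$. Thus $v^*$ is an interior minimizer, and \eqref{eq:growth} gives the Hessian bound. By (A1), $D\hat\Phi_x(v^*)$ is injective, so $R_x$ is a local diffeomorphism at $v^*$. Hence $R_x(v^*)$ is a local minimizer with positive definite Riemannian Hessian.

Assume that $\|v_k-v^*\|\le s_k$. The ball of radius $s_k$ around $v_k$ contains $v^*$ and lies in $\mathcal B_x(3r/4)$. The Taylor error on it is at most $Ls_k^{p+1}/6$. Therefore
\[
48\lambda\|v_{k+1}-v^*\|^2\le\hat F_x(v_{k+1})-\hat F_x(v^*)\le\big(\tfrac16+\tfrac12+\tfrac16\big)Ls_k^{p+1}.
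\]
This gives $\|v_{k+1}-v^*\|\le r(s_k/r)^{(p+1)/2}=s_{k+1}$.
\end{proof}

\begin{theorem}[Smoothed Complexity Bound]\label{thm:upper}
Let $p\ge2$ and assume (A1)--(A3). Let $g\sim\mu$, where $\mu$ is $\sigma$-spread and $\mu\{\|g\|>\Gamma\}\le\delta$. With probability at least $1-6\delta$ over $g$ and its own random choices, $p$-RWH returns $(x,v)$ with $\|v-v^*\|\le\epsilon$, where $R_x(v^*)$ is a nondegenerate local minimizer of $f_g$. It makes at most $N+O(\log\log(4+r/\epsilon))$ oracle calls, and
\[
N\le\frac2\delta\max\left\{1,\ \frac{\Delta}{Lr_0^{p+1}},\
\Delta L^{\frac2{p-1}}\left(\frac{2\cdot10^4B^6d^5}{\delta^5}\cdot\frac{\Delta}{\sigma^2}\right)^{\frac{p+1}{p-1}}\right\}.
\]
\end{theorem}

\begin{proof}
The count follows from the parameter choices and the abort rule. It remains to bound the failure probability.

Put $g_0=g-\Xi_I$. Then $F_i=f_{g_0+\Xi_i}$ and $F=F_I$. Thus the run, and whether it succeeds, are determined by $(I,\xi_1,\dots,\xi_N,g_0)$. Compare this tuple with the \emph{forward experiment}, in which $g_0\sim\mu$ is drawn independently of $I$ and the $\xi_i$. Given $I$ and the $\xi_i$, the two laws of $g_0$ differ by a translation by $\Xi_I$. By \eqref{eq:variance}, the total variation distance between the two experiments is at most $\E\|\Xi_I\|/\sigma\le\delta$.

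It now suffices to show that the forward experiment fails with probability at most $5\delta$. Consider the following events. Events (ii)--(v) are understood to be intersected with $\{\|g_0\|\le\Gamma\}$, and we use the notation of Lemma~\ref{lem:rare}.
\begin{enumerate}
\item[(i)] $\|g_0\|>\Gamma$.
\item[(ii)] $\tau<N$.
\item[(iii)] $\sum_im_i>N$.
\item[(iv)] $m_I\ge1$.
\item[(v)] $I\le\tau$, and no $v^*$ satisfies \eqref{eq:growth} for $F=f_{g_I}$ and $x=x_{I-1}$.
\end{enumerate}
Each has probability at most $\delta$. For (i) this is a hypothesis. For (ii) and (iii) it follows from Lemma~\ref{lem:rare} and Markov's inequality. For (iv), $I$ is independent of the $m_i$, so $\Pr(m_I\ge1)\le N^{-1}\E\sum_im_i\le\delta$.

For (v), condition on $I$, $g_0$ and $\xi_1,\dots,\xi_{I-1}$. This fixes the event $\{I\le\tau\}$ and the point $x=x_{I-1}$, while $\xi_I$ remains uniform. Apply Lemma~\ref{lem:isolation} with
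\[
\mathcal K=\mathcal B_x(r),\qquad G=f_{g_{I-1}}\circ R_x,\qquad \Psi=\hat\Phi_x,\qquad D=2Br.
\]
By (A1), the resulting coefficient of $\|v-v^*\|^2$ is at least $\delta\rho/(2B^3d^2r)=48\lambda$.

If none of (i)--(v) occurs, the method does not abort, and $x_I=x_{I-1}$ satisfies both \eqref{eq:rest} and \eqref{eq:growth} for $F$. Lemma~\ref{lem:refine} completes the proof.
\end{proof}

The main term has a simple interpretation. Apart from the factors $B$, $d$ and $1/\delta$, it is the familiar second-order bound of order $\epsilon_2^{-(p+1)/(p-1)}$ \cite{CGT,GL}, evaluated at the curvature tolerance $\epsilon_2=\sigma^2/\Delta$.

\section{Smoothed Complexity, Part II: Lower Bounds}\label{sec:lower}

In this section we show that the exponent of $\sigma$ cannot be improved. We take $\cM=\R^d$, $R_x(v)=x+v$, $x_0=0$, and $\Phi$ the identity. Then (A1) holds with $B=1$ and $r_0=\infty$.

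A linear tilt leaves the Hessian unchanged. We therefore build a function that has negative curvature everywhere outside a set that is hard to find. Chains with this property appear in \cite{ACDFSS}, and we hide information by the zero-chain principle of \cite{CDHS}. Those chains use at least one dimension per link. That is too many here, because Theorem~\ref{thm:upper} allows factors polynomial in $d$. Our chain reuses its coordinates in the way a counter reuses its digits. We first construct it, then prove three properties, and finally rescale it.

\subsection{The Construction}

Let $K\ge2$ and $b\ge m\ge2$ be integers, and put $d=Kbm$. The variable $y\in\R^d$ consists of blocks $y^{\ell,j}\in\R^m$, with \emph{level} $\ell\in[K]$ and index $j\in[b]$. Throughout this section, $c$ and $C$ denote positive absolute constants.

Let $|t|_\Z$ be the distance from $t$ to the integers, and put $w=1/(16bm)$. Let $a(t)$ be a $1$-periodic function that equals $|t|_\Z$ when $|t|_\Z\ge w$. Near the integers we smooth it, with values in $[0,w]$ and with $j$-th derivative $O_j(w^{1-j})$. Fix a smooth convex function $\gamma$ on $[0,\infty)$ such that $\gamma(0)=1$, $\gamma''>0$ on $[0,1/4)$, and $\gamma=0$ on $[1/4,\infty)$. Define the smooth periodic functions
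\[
u(t)=\gamma(a(t)),\qquad \varphi(t)=-\big(\tfrac12-a(t)\big)^2.
\]
Let $\chi:\R\to[0,1]$ be smooth and $1$-periodic, equal to $1$ when $|t|_\Z\le1/(16m)$ and to $0$ when $|t|_\Z\ge1/(8m)$, with $j$-th derivative $O_j(m^j)$.

Call $t$ \emph{aligned} if $|t|_\Z\le w$. We use three facts.
\begin{enumerate}
\item[(F1)] If $t$ is not aligned, then $u''(t)\ge0$, $\varphi''(t)=-2$ and $|\varphi'(t)|\le1$.
\item[(F2)] If $w<|t|_\Z\le1/8$, then $u''(t)\ge c$.
\item[(F3)] A product of values of $u$ at up to $bm$ aligned points, and at up to $m$ further points with $|t|_\Z\le1/(8m)$, is at least $c$.
\end{enumerate}
Fact (F3) holds because $\gamma(a)\ge e^{-Ca}$ on $[0,1/8]$.

Consider the tree of words $\omega\in[b]^\ell$, $0\le\ell\le K$, with root $\varnothing$. Each other node has a \emph{secret} $z_\omega$. The secrets are independent and uniform on $[0,1)^m$. If $\omega$ has length $\ell$ and last letter $j$, put $y_\omega=y^{\ell,j}-z_\omega$ and
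\[
U_\omega=\prod_{i=1}^mu(y_{\omega,i}),\qquad
S_\omega=\prod_{i=1}^m\chi(y_{\omega,i}),\qquad
P_\omega=\sum_{i=1}^m\varphi(y_{\omega,i}).
\]
The functions $U_\omega$ and $S_\omega$ vanish unless the whole block is near the secret, whereas $P_\omega$ guides the block toward it. A node is \emph{aligned at $y$} if all coordinates of $y_\omega$ are aligned. Put $P_\varnothing=0$ and
\[
\pi_{\omega j}=S_{\omega1}\cdots S_{\omega(j-1)}(1-S_{\omega j}).
\]
These weights are nonnegative and satisfy $\sum_j\pi_{\omega j}\le1$.

Let $A=C_0m^2b$ for a large absolute constant $C_0$, and put $W_\ell=A^{K+1-\ell}$. For a leaf, set $h_\omega=P_\omega$. For a node of length $\ell<K$, set
\begin{equation}\label{eq:recursion}
h_\omega=W_{\ell+1}\Big[-\sum_{j=1}^bU_{\omega1}\cdots U_{\omega j}+U_{\omega1}\cdots U_{\omega b}\,P_\omega\Big]+\sum_{j=1}^b\pi_{\omega j}h_{\omega j}.
\end{equation}
Since $-b/4\le P_\omega\le0$, induction gives $|h_\omega|\le2bW_{\ell+1}$ for every node of length $\ell$. The function $h_\omega$ depends only on the block of $\omega$ and on levels greater than $\ell$. It depends on its own block only through $P_\omega$, whose coefficient lies in $[0,W_{\ell+1}]$.

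Finally, introduce the variables $x^{\ell,j}=\sqrt{W_{\ell+1}}\,y^{\ell,j}$, and put
\[
H(x)=h_\varnothing(y),\qquad E=2bA^K\ge\sup|H|.
\]

\subsection{Curvature, Smoothness, and Hiding}

\begin{lemma}[Persistent Negative Curvature]\label{lem:curv}
There is an absolute constant $c_1>0$ with the following property. If some child of the root is not aligned at $x$, then some diagonal entry of $\nabla^2H(x)$ is at most $-c_1$.
\end{lemma}

\begin{proof}
We prove the following claim by induction from the leaves upward. If a node $\omega$ has a child that is not aligned at $y$, then $\partial^2h_\omega\le-c_1W_{k+1}$ in some coordinate of $y$ of some level $k>|\omega|$. The lemma is the case $\omega=\varnothing$, after the change of variables.

Let $\ell=|\omega|+1$, let $\omega j$ be the first child that is not aligned, and let $t$ be a coordinate of $y_{\omega j}$ that is not aligned. Since $P_\omega\le0$, the bracket in \eqref{eq:recursion} has the form $\alpha-\beta u(t)$, with $\alpha$ and $\beta\ge0$ independent of $t$. By (F1), its second derivative in $t$ is nonpositive. The earlier children are aligned, so $S_{\omega i}=1$ near $y$ for $i<j$. Near $y$, the last sum in \eqref{eq:recursion} therefore equals
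\begin{equation}\label{eq:switch}
(1-S_{\omega j})h_{\omega j}+S_{\omega j}Z,
\end{equation}
where $Z$ is independent of $t$ and $|Z|\le2bW_{\ell+1}$.

\emph{Case 1: every coordinate of $y_{\omega j}$ is within $1/(8m)$ of $\Z$.} Then $\beta\ge c$ by (F3), and $u''(t)\ge c$ by (F2). The first term of \eqref{eq:recursion} thus has second derivative at most $-c^2W_\ell$. By (F1) and the bounds on $\chi$, the second derivative of \eqref{eq:switch} is at most $Cm^2bW_{\ell+1}=(C/C_0)W_\ell$. For $C_0$ large, $\partial_t^2h_\omega\le-c^2W_\ell/2$.

\emph{Case 2: otherwise.} Then $S_{\omega j}$ vanishes near $y$, and \eqref{eq:switch} equals $h_{\omega j}$ there. If $\omega j$ has a child that is not aligned, the induction hypothesis supplies a coordinate of level greater than $\ell$. The bracket does not depend on that coordinate, so the bound passes to $h_\omega$ unchanged. If instead $\omega j$ is a leaf, or all its children are aligned, then the coefficient of $P_{\omega j}$ in $h_{\omega j}$ is at least $cW_{\ell+1}$ by (F3). By (F1), $\partial_t^2h_\omega\le-2cW_{\ell+1}$.

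Neither case loses a constant in the induction, so a single $c_1$ works at all levels.
\end{proof}

The next bound is a counting exercise, which we defer to Appendix~\ref{app:smooth}.

\begin{lemma}[Derivative Bounds]\label{lem:smooth}
For each $q\ge2$ there is $C_q$, depending only on $q$, such that $\|D^qH(x)\|_{op}\le d^{C_q}$ for all $x$.
\end{lemma}

List the nodes other than the root as $\omega_1,\dots,\omega_T$ in post-order: subtrees from left to right, with each node directly after its descendants. Then $b^K\le T\le2b^K$, and $\omega_T$ is the last child of the root. Say that $x$ \emph{hits} $\omega$ if all coordinates of $y_\omega$ are within $1/4$ of $\Z$. A point that is independent of $z_\omega$ hits $\omega$ with probability $2^{-m}$.

\begin{lemma}[One Secret per Query]\label{lem:hide}
Suppose that a randomized algorithm makes fewer than $T$ queries, each returning all derivatives of $H$ at a point. Then its output hits $\omega_T$ with probability at most $T^22^{-m}$.
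\end{lemma}

\begin{proof}
We first observe that, for $k\ge2$, the only occurrence of $P_{\omega_k}$ in $H$ is multiplied by $U_{\omega_{k-1}}$ or by $S_{\omega_{k-1}}$. If $\omega_k$ is not a leaf, its predecessor is its last child, and the factor is visible in \eqref{eq:recursion}. If $\omega_k$ is a leaf, write it as $\nu j1\cdots1$ with $j\ge2$ and zero or more trailing ones. Its predecessor is $\nu(j-1)$, and the weight $\pi_{\nu j}$ contains the factor $S_{\nu(j-1)}$.

Let $H^{[k]}$ be obtained from $H$ by replacing $U_\omega$, $S_\omega$ and $P_\omega$ with zero for all nodes after $\omega_k$. It depends only on the first $k$ secrets. If $x$ hits none of $\omega_k,\dots,\omega_T$, then $U_\omega$ and $S_\omega$ vanish near $x$ for all these nodes. By the observation, $H=H^{[k]}$ near $x$.

Treat the output as a final query, and consider the run in which query $k$ is answered using $H^{[k]}$. In this run, query $k$ is independent of the secrets of $\omega_k,\dots,\omega_T$. It hits one of these nodes with probability at most $T2^{-m}$. Except with probability $T^22^{-m}$, this happens for no $k\le T$. In that case the run agrees with the true run, and the output misses $\omega_T$.
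\end{proof}

\subsection{Optimality of the Exponent}

\begin{theorem}[Smoothed Lower Bounds]\label{thm:lower}
In each case below there is a random smooth function $f:\R^d\to\R$ that always satisfies (A2) and (A3), with $L=\Delta=1$ and $\Gamma=d\sigma$, and has the following property. Let $g$ be any tilt independent of $f$, possibly known to the algorithm. Any randomized algorithm that makes at most $Q$ queries, each returning all derivatives of $f_g$, outputs a point within distance $\epsilon$ of a local minimizer of $f_g$ with probability at most $1/16$.
\begin{enumerate}
\item Let $p\ge2$ and $\eta>0$. For all sufficiently small $\sigma$, this holds with
\[
d\le(\log(1/\sigma))^{O_{p,\eta}(1)},\qquad\epsilon=1,\qquad Q=\sigma^{-\frac{2(p+1)}{p-1}+\eta}.
\]
\item Let $p=1$. For infinitely many $d$, this holds with $\sigma=\epsilon=d^{-C}$ and $Q=\exp(d^{1/5})$.
\end{enumerate}
\end{theorem}

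\begin{proof}
Fix an integer $k\ge2$. For large $K$, take $b=K^k$ and $m=K^2$. Then
\[
d=K^{k+3},\qquad K^{kK}\le T\le2K^{kK},\qquad T^22^{-m}\le\tfrac1{16},\qquad T\le E\le T^{1+5/k}.
\]
Put $f^\circ(x)=H(x)+c_1\|x\|^2/4$. By Lemma~\ref{lem:curv}, $\nabla^2f^\circ$ has a negative diagonal entry wherever $\omega_T$ is not aligned. Hence $\omega_T$ is aligned at every local minimizer of every linear tilt of $f^\circ$. Any point within distance $\sqrt{W_2}/8$ of such a minimizer hits $\omega_T$. By Lemma~\ref{lem:hide}, fewer than $T$ queries find such a point with probability at most $1/16$.

We now normalize. For $\|g\|\le(d+2)\sqrt E$, the initial gap of $f^\circ+\ip{g}{\cdot}$ is at most
\[
2E+\|g\|^2/c_1\le\Delta_0:=\big(2+(d+2)^2/c_1\big)E.
\]
By Lemma~\ref{lem:smooth}, $\|D^{p+1}f^\circ\|_{op}\le L_0:=d^{C_{p+1}}+c_1$. Put
\[
s=(\Delta_0/L_0)^{1/(p+1)},\qquad f(x)=f^\circ(sx)/\Delta_0.
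\]
Then $f$ satisfies (A2) and (A3) with $L=\Delta=1$ and $\Gamma=d\sigma$, for every $\sigma\le\sigma_K$. The query bound holds for every $\epsilon\le\epsilon_K$. Here, using $W_2=E/(2bA)$,
\[
\sigma_K:=\frac{s\sqrt E}{\Delta_0}=E^{-\frac{p-1}{2(p+1)}}\,d^{\pm O_p(1)},\qquad
\epsilon_K:=\frac{\sqrt{W_2}}{8s}=E^{\frac{p-1}{2(p+1)}}\,d^{\pm O_p(1)}.
\]

For $p=1$, both quantities are at least $d^{-C}$. Taking $k=2$ gives $d=K^5$ and $T>e^K$, which proves part 2.

For $p\ge2$, we have $\sigma_K\to0$ and $\epsilon_K\to\infty$. Given a small $\sigma$, take the largest $K$ with $\sigma_K\ge\sigma$. Then $K=O_p(\log(1/\sigma))$, which bounds $d$. Replacing $K$ by $K+1$ multiplies $T$ by $T^{o(1)}$, and $d=T^{o(1)}$. Therefore
\[
\sigma^{-\frac{2(p+1)}{p-1}}\le\sigma_{K+1}^{-\frac{2(p+1)}{p-1}}\le T^{1+6/k}.
\]
Choosing $k$ large in terms of $p$ and $\eta$ proves part 1.
\end{proof}

For $g\sim N(0,\sigma^2I_d)$, Markov's inequality gives $\Pr(\|g\|>d\sigma)\le1/d$. Thus, for fixed $\delta$ and small $\sigma$, the instances of part 1 meet all hypotheses of Theorem~\ref{thm:upper}. On them the factors $\poly(d)$ are polylogarithmic in $1/\sigma$, so the upper and lower exponents match.

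\section{Toward Implementation: Polynomial Time for $p=2$}\label{sec:impl}

In this section we turn the oracle bound into a running-time bound. We use the real-number model, in which an arithmetic operation, a comparison, a square root or a uniform random draw has unit cost. The only external tool is the following classical fact \cite{Ye}. A quadratic function whose oscillation on a ball in $\R^n$ is $M$ can be minimized on that ball, up to an error $\eta$, by a deterministic algorithm using $\poly(n,\log(2+M/\eta))$ operations.

\begin{proposition}[Certified Second-Order Implementation]\label{prop:impl}
Let $p=2$ in Theorem~\ref{thm:upper}. The homotopy solves $O(N)$ trust-region subproblems, each up to an error $\theta/6$. With probability at least $1-6\delta$, it ends at a point $x$ that passes the test
\begin{equation}\label{eq:test}
D^2\hat F_x(0)\succeq95Lr\,\mathrm{Id}.
\end{equation}
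Whenever $\|g\|\le\Gamma+2\sigma$ and the final point passes this test, Newton's method on $\hat F_x$ from $v_0=0$ converges to a point $v^*$ such that $R_x(v^*)$ is a nondegenerate local minimizer. Moreover,
\[
\|v^*\|\le r/3,\qquad\|v_{k+1}-v^*\|\le\|v_k-v^*\|^2/(188r).
\]
\end{proposition}

\begin{proof}
Each subproblem is followed by a move or by a return from $\Settle$, and each of these occurs at most $N$ times. On the success event of Theorem~\ref{thm:upper}, Lemma~\ref{lem:refine} and (A3) give \eqref{eq:test}, since $\lambda=Lr$.

Conversely, \eqref{eq:test} makes $\hat F_x$ strongly convex on $\mathcal B_x(r)$, with modulus $94Lr$. By \eqref{eq:rest}, its minimizer $v^*$ on this ball satisfies $47Lr\|v^*\|^2\le3Lr^3$. Hence $\|v^*\|\le r/3$, and $v^*$ is a critical point. The usual Newton estimate holds with the constant $L/(2\cdot94Lr)$. It keeps the iterates within $r/3$ of $v^*$, and so inside the ball.
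\end{proof}

We give two applications. In both, the degree $q\ge2$ is fixed, $\sigma,\delta\in(0,1)$, and \emph{smoothed polynomial time} means success with probability at least $1-\delta$ within
\[
\poly(n,1/\sigma,1/\delta)\cdot\log\log(4+1/\epsilon)
\]
operations. Both use $2$-RWH, whatever the value of $q$.

\begin{corollary}[Stiefel Manifolds and Tensor Eigenvectors]
A point within distance $\epsilon$ of a nondegenerate local minimizer can be computed in smoothed polynomial time for each of the following objectives. In each case $G$ has independent standard Gaussian entries.
\begin{enumerate}
\item $P(X)+\sigma\ip GX$ on $\{X\in\R^{n\times k}:X^\top X=I\}$, where $P$ is any polynomial of degree at most $q$ with coefficients in $[-1,1]$.
\item $\ip{\mathcal A+\sigma G}{x^{\otimes q}}$ on the unit sphere of $\R^n$, where $\mathcal A$ is any order-$q$ tensor with entries in $[-1,1]$. The minimizer is a real unit eigenvector of the symmetrization of $\mathcal A+\sigma G$.
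\end{enumerate}
\end{corollary}

\begin{proof}
The sphere is the case $k=1$. Use the Euclidean metric, start from the first $k$ columns of the identity, and use the Cayley retraction \cite{WY}
\[
R_X(V)=(I-\tfrac12\Omega)^{-1}(I+\tfrac12\Omega)X,\qquad
\Omega=JVX^\top-XV^\top J,\quad J=I-\tfrac12XX^\top.
\]
The matrix $\Omega$ is skew-symmetric and linear in $V$, with $\|\Omega\|_F\le2\|V\|_F$. Hence $\|(I-\Omega/2)^{-1}\|_{op}\le1$, and the derivatives of $R_X$ of orders one to three are bounded by absolute constants.

Take $\Phi(X)=X$ in case 1 and $\Phi(x)=x^{\otimes q}$ in case 2. Then $D\hat\Phi(0)$ is an isometry, or $\sqrt q$ times an isometry, and $D^2\hat\Phi$ is bounded in terms of $q$. Thus (A1) holds with $B$ and $r_0$ depending only on $q$. Put $\Gamma=\sigma\sqrt{d/\delta}$. Conditions (A2) and (A3) then hold with $L=\Delta=\poly(n,1/\delta)$. All models, and orthonormal tangent bases, are computable in $\poly(n)$ operations. Apply Proposition~\ref{prop:impl} and rescale $\delta$.
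\end{proof}

Taking $\mathcal A=0$ gives an average-case result for local minimizers of the pure spherical spin glass. The second application concerns the regularized models that define $p$-RAR \cite{GL}.

\begin{corollary}[Regularized Subproblems]\label{cor:sub}
Let $P$ be a polynomial on $\R^n$ of degree at most $q$ with coefficients in $[-1,1]$. Let $\alpha\in(0,1]$ and $g\sim N(0,\sigma^2I_n)$, and put
\[
F(v)=P(v)+\ip gv+\frac{\alpha}{q+1}\|v\|^{q+1}.
\]
In smoothed polynomial time, with an additional factor $\poly(1/\alpha)$, one can compute a point within distance $\epsilon$ of some $v^*$ satisfying
\[
F(v^*)\le F(0),\qquad\nabla F(v^*)=0,\qquad\nabla^2F(v^*)\succ0.
\]
\end{corollary}

\begin{proof}
Take $\Phi$ the identity, $R_x(v)=x+v$, $x_0=0$, $B=r_0=1$ and $\Gamma=\sigma\sqrt{n/\delta}$. The regularizer dominates outside a ball of radius $\poly(n,1/\alpha,1/\delta)$. Hence (A2) holds with $\Delta$ of this size, the sublevel sets in (A3) lie in a ball of this size, and $L$ is of this size as well. Proposition~\ref{prop:impl} gives everything except the descent condition.

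For that condition, return to the forward experiment in the proof of Theorem~\ref{thm:upper}, with $x=x_{I-1}$. On success, $v^*$ minimizes $F$ on the ball of radius $r$ around $x$. If $\|x\|\le r$, this ball contains $0$, and we are done. If $\|x\|>r$, then, under the conditioning used for event (v), $F(x)-F(0)$ is a constant plus $\ip{\xi_I}{x}$. Its density is at most $\sqrt n/(2\rho r)$. It therefore lies in $(0,\theta)$ with probability at most $\theta\sqrt n/(2\rho r)\le\delta$. Outside this event, \eqref{eq:rest} gives $F(v^*)\le F(x)\le F(0)$. The total failure probability is at most $7\delta$, and we rescale $\delta$.
\end{proof}

The limit $v^*$ satisfies the first- and second-order subproblem conditions of \cite{GL} with zero tolerance. Corollary~\ref{cor:sub} concerns one perturbed model. It does not give a worst-case polynomial implementation of $p$-RAR, whose models need not contain fresh noise.

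\section{Conclusion and Future Directions}\label{sec:conclusion}

Under (A1)--(A3) with $p\ge2$, a random tilt makes it possible to reach a nondegenerate local minimizer with high probability at polynomial oracle cost. The optimal exponent of $1/\sigma$ is $2(p+1)/(p-1)$, and a Lipschitz gradient alone is not enough. Several questions remain.
\begin{itemize}
\item \emph{Dimension and confidence.} We have not optimized the exponents of $d$ and $1/\delta$, which are large. Our bounds do not imply polynomial expected running time.
\item \emph{Compact manifolds.} The hard instances spread over a region whose diameter grows as $\sigma\to0$. A smaller exponent may be possible when $\Phi(\cM)$ has bounded diameter.
\item \emph{Unmodified methods.} We do not know whether $p$-RAR itself, started independently of the noise, has polynomial smoothed complexity.
\item \emph{Composite problems.} Inequality constraints and nonsmooth terms would also require a quantitative form of strict complementarity along the homotopy.
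\end{itemize}

\appendix
\section{Proof of the Derivative Bounds (Lemma~\ref{lem:smooth})}\label{app:smooth}

Unrolling \eqref{eq:recursion} gives
\[
h_\varnothing=\sum_{\ell=0}^KW_{\ell+1}\sum_{|\omega|=\ell}\Pi_\omega V_\omega.
\]
Here $\Pi_\omega$ is the product of $\pi_\nu$ over the nonempty prefixes $\nu$ of $\omega$. The function $V_\omega$ is the bracket in \eqref{eq:recursion}, or $P_\omega$ if $\omega$ is a leaf.

Each $\pi_\nu$ and each $V_\omega$ is a signed sum of at most $b+m$ products of copies of $u$, $\chi$ and $\varphi$ in distinct variables. These three functions are bounded by $1$ in absolute value, and their $j$-th derivatives are $O_j((bm)^j)$. Hence all partial derivatives of $\pi_\nu$ and $V_\omega$ in $y$, of order at most $q$, are bounded by some $M=d^{O_q(1)}$ with $M\ge1$.

The factors of $\Pi_\omega$ depend on distinct levels. For a multi-index $\alpha$ of order at most $q$, sum $|\partial^\alpha\Pi_\omega|$ over the letters of $\omega$, starting with the last. A level that is not differentiated contributes at most $\sum_j\pi_{\nu j}\le1$. Each of the at most $q$ other levels contributes at most $bM$. Thus
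\[
\sum_{|\omega|=\ell}|\partial^\alpha\Pi_\omega|\le(bM)^q.
\]
By the Leibniz rule, the partial derivatives of order $q$ of the $\ell$-th summand of $h_\varnothing$ are at most $2^q(bM)^qM\,W_{\ell+1}$.

For $\ell<K$, this summand involves only levels up to $\ell+1$. Passing from $y$ to $x$ divides its partial derivatives of order $q$ by at least $W_{\ell+2}^{q/2}\ge W_{\ell+2}=W_{\ell+1}/A$. For $\ell=K$, it divides them by at least $1=W_{K+1}$. Summing over $\ell$, and bounding the operator norm by $d^{q/2}$ times the largest entry, gives
\[
\|D^qH\|_{op}\le d^{q/2}(K+1)\,2^q(bM)^qMA=d^{O_q(1)}.\qed
\]

\end{document}
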